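# The Price of I.I.D. Reconstruction in Gaussian Rate-Distortion-Perception Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie et al. showed that if the reconstruction of a Gaussian source must be i.i.d. and common randomness is limited, then the mean squared error exceeds Shannon's distortion-rate function even without a perception constraint. They gave no explicit lower bound on the excess. This paper gives one for every finite positive coding rate $R$ and every finite common randomness rate $R_c$. For $R_c=0$, the high-rate loss is at least 1.02 dB, whereas entropy-constrained scalar quantization loses 1.53 dB. The low-rate excess for $R_c=0$ and unit variance is asymptotic to $R\log\log(1/R)/\log(1/R)$, and scalar quantization is strictly suboptimal for $R_c=0$ at every finite positive rate. For each fixed $R$, the excess is determined as a function of $R_c$ up to constant factors. It decays doubly exponentially, with an explicit exponent.

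## I. Introduction

Rate-distortion-perception theory [3] judges a lossy code both by its distortion and by the distribution of its output. One way to control that distribution is to require the reconstruction sequence to be i.i.d. This leads to output-constrained source coding [4], in which common randomness becomes a resource [5].

For a Gaussian source with limited common randomness, the formulation that drops the i.i.d. requirement has been solved under the squared Wasserstein-2 perception measure [6]. For the i.i.d. formulation, the survey [7] records only bounds, which come from [1], [2]. When the perception constraint is removed, all the lower bounds in [1], [2] reduce to Shannon's distortion-rate function. Xie, Li, Chen, Yu, and Zhang [1] proved by a compactness argument that this function is not achievable. They noted that no explicit improvement was known, even without common randomness. The true distortion could therefore have been barely above Shannon's function, or as large as that of an entropy-constrained scalar quantizer.

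We show that, without common randomness, the excess over Shannon's function is comparable to that of scalar quantization. A stochastic decoder always removes part of the quantizer's excess, but a fixed fraction remains at every rate. At high rate, at least 1.02 dB of the 1.53 dB remains. At low rate the remaining fraction tends to one, and the binary quantizer of [1] is optimal to second order. With abundant common randomness the excess is very small: at fixed $R$ it is of exact order $\exp(R_c-\alpha(R)e^{2R_c})$, for an explicit $\alpha(R)$. This determines, up to constant factors, how far the lower bounds of [1] can be raised when there is no perception constraint.

The closest earlier work concerns deterministic quantizers and channel coding. The 1.53 dB loss is classical [8], [9], and Koch and Vazquez-Vilar [10] derived it from a variational entropy inequality, a device we also use. Marco and Neuhoff [11] found the first-order behaviour of Gaussian scalar quantization at low rate. Calmon, Polyanskiy, and Wu [12] combined deconvolution with small-ball estimates to obtain doubly exponential gaps for the Gaussian channel, and Theorem 4 follows that strategy. Wu and Verdú [14] used Gauss–Hermite quadrature as a channel input. Our construction uses dilated and reweighted Gauss–Hermite rules of the kind studied in [15].

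Section II states the problem and the known results. Section III gives the explicit bounds, Section IV treats $R_c=0$, and Section V treats large $R_c$. Section VI concludes, and the appendices contain the proofs.

Logarithms are natural. We write $H$, $h$, $I$, and $\phi_{KL}$ for entropy, differential entropy, mutual information, and Kullback-Leibler divergence. The density of $\mathcal N(0,v)$ is $g_v$, and $g:=g_1$. We repeatedly use the Donsker–Varadhan inequality
$$\phi_{KL}(\mathbb P\|\mathbb Q)\ge \mathbb E_{\mathbb P}[\log G]-\log\mathbb E_{\mathbb Q}[G],\qquad G>0.\tag{1}$$

## II. Problem Formulation and Known Results

An i.i.d. source with marginal $p_X$ is encoded at rate $R$. The encoder and decoder may be stochastic and share a random seed of rate $R_c$. The reconstruction must be i.i.d., with a marginal $p_Y$ satisfying $\phi(p_X,p_Y)\le P$. The infimum of the achievable mean squared errors is denoted by $D(R,R_c,P|\phi)$.

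**Definition 1.** A pair $(U,Y)$ is *feasible* if $X\leftrightarrow U\leftrightarrow Y$ is a Markov chain, $I(X;U)\le R$, and $I(U;Y)\le R+R_c$. Its distortion is $\Delta:=\mathbb E[(X-Y)^2]$.

**Theorem 1** ([1, Theorem 1], based on [2], [4]). If $\mathbb E[X^2]<\infty$, then $D(R,R_c,P|\phi)$ is the infimum of $\Delta$ over feasible pairs with $\phi(p_X,p_Y)\le P$.

We write $D(R,R_c,\infty)$ for the value without a perception constraint. Its counterpart for deterministic decoders is
$$D_e(R,R_c):=\min\{\mathbb E[(X-Y)^2]: I(X;Y)\le R,\ H(Y)\le R+R_c\}.$$

Throughout, $R\in(0,\infty)$ and $R_c\in[0,\infty)$. Except in Theorem 3, $X\sim\mathcal N(0,1)$; other Gaussian sources follow by shifting and scaling. The function $D_e(R,0)$ describes entropy-constrained scalar quantization. It is attained by a deterministic quantizer [1, Section V], and
$$\lim_{R\to\infty}e^{2R}D_e(R,0)=\pi e/6\tag{2}$$
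by [8], [9]. Let $\xi:=\sqrt{(1-e^{-2R})(1-e^{-2(R+R_c)})}$.

**Theorem 2** ([1, Theorems 3, 10, and 11]).
$$e^{-2R}<D(R,R_c,\infty)\le\min\{D_e(R,R_c),\,1-\xi^2\}.$$

The value $1-\xi^2$ is attained by a jointly Gaussian feasible pair. We study the excess distortions
$$\Gamma(R,R_c):=D(R,R_c,\infty)-e^{-2R},\qquad \Gamma_e(R,R_c):=D_e(R,R_c)-e^{-2R}.$$

Every lower bound on $D(R,R_c,\infty)$ also holds for $D(R,R_c,P|\phi)$, for all $P$ and $\phi$. Since $W_2^2(p_X,p_Y)\le\Delta$, we also have $D(R,R_c,P|W_2^2)=D(R,R_c,\infty)$ for $P\ge1$.

## III. Explicit Lower Bounds

The first bound applies to a class of smooth sources. Let $N_X:=e^{2h(X)}/(2\pi e)$.

**Theorem 3.** Let $X$ have finite variance, finite differential entropy, and a positive $C^2$ density with $(\log p_X)''\ge-\kappa$, where $\kappa>0$. For every $v\in(0,1/\kappa)$,
$$D(R,R_c,\infty)\ge v\left(2+\log(1-\kappa v)+2\log\frac{N_Xe^{-2R-R_c}}{1.58\,v}\right).$$

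*Proof:* Appendix A.

For the standard Gaussian source, $\kappa=N_X=1$. Taking $v=e^{-2R}/1.58$ and using (2) gives
$$1.265<\liminf_{R\to\infty}e^{2R}D(R,0,\infty)\le\limsup_{R\to\infty}e^{2R}D(R,0,\infty)\le\frac{\pi e}{6}<1.424.$$

At one bit per sample, $v=0.136$ gives $D(\log2,0,\infty)>0.293$. The interval left open in [1] was $(0.25,\,0.3634]$. At this rate, Theorem 3 also exceeds the Wasserstein lower bound $e^{-2R}+(e^{-R}-\sqrt P)_+^2$ of [1] for every $P\ge0.09$.

Taking $v=e^{-2R}/2$ shows that Theorem 3 improves on $e^{-2R}$ whenever $e^{2R_c}\le1.6-0.8e^{-2R}$. The next bound is numerically much weaker in that range, but it is an improvement at all rates.

**Theorem 4.** With $\ell:=2+\sqrt{2\pi}\,e^{R_c}/\xi$,
$$D(R,R_c,\infty)\ge e^{-2R}\left(1+4e^{-\ell^2}\right).$$

*Proof:* Appendix B.

## IV. Stochastic Decoding vs. Scalar Quantization

Let $\overline D_e(R,0)$ be the distortion of the binary quantizer in [1, Section V]. It splits the line at a threshold $\theta\ge0$, chosen so that the output entropy is $R$, and reproduces each half-line by its centroid.

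**Theorem 5.** As $R\to0$, each of $\Gamma(R,0)$, $\Gamma_e(R,0)$, and $\overline D_e(R,0)-e^{-2R}$ equals
$$(1+o(1))\,\frac{R\log\log(1/R)}{\log(1/R)}.$$

*Proof:* Appendix C.

This sharpens the estimate $\Gamma_e(R,0)=o(R)$ of [11] and extends it to stochastic decoders. It might suggest that scalar quantization is exactly optimal when $R_c=0$. That fails at every rate, although its excess always has the right order.

**Theorem 6.** There is an absolute constant $c>0$ such that, for all $R\in(0,\infty)$,
$$c\,\Gamma_e(R,0)\le\Gamma(R,0)<\Gamma_e(R,0).$$

*Proof:* Appendix D.

## V. The Large Common Randomness Regime

The Gaussian upper bound $1-\xi^2$ exceeds $e^{-2R}$ by a term of order $e^{-2R_c}$. The true excess is far smaller. Define
$$s:=\sqrt{1-(1-e^{-2R})^2},\qquad \alpha(R):=\frac{\pi}{e}\,e^{2R}\,s\operatorname{artanh}s.$$
Note that $\alpha(R)\to2\pi/e$ as $R\to\infty$.

**Theorem 7.** For each $R\in(0,\infty)$ there are $c_1,c_2>0$, depending only on $R$, such that for all $R_c\in[0,\infty)$,
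$$c_1e^{R_c-\alpha(R)e^{2R_c}}\le\Gamma(R,R_c)\le\Gamma_e(R,R_c)\le c_2e^{R_c-\alpha(R)e^{2R_c}}.$$

*Proof:* Appendix E.

The proof also applies to channel coding. Let $C_H(\mathsf h,\mathsf{snr})$ be the capacity of the power-constrained Gaussian channel when the input entropy is at most $\mathsf h$. Girish, Shamai, and Telatar [13, Proposition 2], using [12], place its gap to the ordinary capacity between $\exp(-O(e^{4\mathsf h}))$ and $\exp(-\Omega(e^{\mathsf h}))$.

**Corollary 1.** Fix $\mathsf{snr}>0$ and let $R=\frac12\log(1+\mathsf{snr})$. As $\mathsf h\to\infty$,
$$R-C_H(\mathsf h,\mathsf{snr})=\Theta\!\left(e^{\mathsf h-\alpha(R)e^{2(\mathsf h-R)}}\right).$$

*Proof:* Appendix F.

## VI. Conclusion

For a Gaussian source without a perception constraint, we have bounded the cost of i.i.d. reconstruction explicitly at all rates. The cost is now known asymptotically at low rate for $R_c=0$, and up to constant factors as a function of $R_c$ at each fixed rate.

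The exact value of $D(R,0,\infty)$ remains open. In particular, we have only confined the high-rate loss to the range from 1.02 dB to about 1.53 dB.

## Appendix A: Proof of Theorem 3

Fix a feasible pair with $\Delta<\infty$, and put
$$t_y(x):=\frac{g_v(x-y)}{p_X(x)},\qquad G(u,y):=\mathbb E[t_y(X)\mid U=u].$$
Since $(-\log t_y)''\ge\kappa':=1/v-\kappa>0$, each $t_y$ is bounded, so $0<G<\infty$. Also $\mathbb E[G(U,y)]=1$ for every $y$. Applying (1) to $p_{UY}$ and $p_Up_Y$ gives
$$\mathbb E[\log G(U,Y)]\le R+R_c.\tag{3}$$

Fix $(u,y)$ and let $k:=(t_y/G)e^{1-t_y/G}$, where $G=G(u,y)$. The term $1-t_y(X)/G$ has mean zero given $U=u$. Gibbs' inequality, with the density proportional to $k$, therefore yields
$$h(X|U=u)\le\log G(u,y)-\mathbb E[\log t_y(X)\mid U=u]+\log\int k.\tag{4}$$

Write $t_y/G=ce^{-W}$ with $\min W=0$. From $W''\ge\kappa'$ we get $|W'|\ge\sqrt{2\kappa'W}$. Substituting $w=W(x)$ on each side of the minimum gives
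$$\int k\le eF(c)\sqrt{\frac{2\pi}{\kappa'}},\qquad F(c):=\int_0^\infty ce^{-w}e^{-ce^{-w}}\frac{\mathrm dw}{\sqrt{\pi w}}=\sum_{j\ge1}\frac{(-1)^{j-1}c^j}{(j-1)!\sqrt j}.$$

We claim that $eF(c)<1.58$ for all $c>0$. Integration by parts shows that
$$F'(c)=\frac{e^{-c}}{2\sqrt\pi}\int_0^\infty\left(1-e^{-w+c(1-e^{-w})}\right)w^{-3/2}\,\mathrm dw.$$
The integral decreases in $c$, so $F'$ changes sign at most once. The alternating series gives, to four decimals,
$$F'(1.8)=0.0061,\qquad F'(1.9)=-0.0052,\qquad F(1.9)=0.5799.$$
Thus the maximizer lies in $(1.8,1.9)$. Since $te^{-t}$ is concave on $[0,2]$, so is $F$. Hence $\sup F\le F(1.9)+0.1|F'(1.9)|<0.5806$, which proves the claim.

Now average (4) over $(U,Y)$. By the Markov property, the conditional expectation averages to
$$\mathbb E[\log t_Y(X)]=h(X)-\tfrac12\log(2\pi v)-\frac{\Delta}{2v}.$$
Using (3) and $h(X|U)\ge h(X)-R$, we obtain
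$$\frac{\Delta}{2v}\ge2h(X)-\log(2\pi v)-2R-R_c-\log1.58+\tfrac12\log(1-\kappa v).$$
This is the stated bound. ∎

## Appendix B: Proof of Theorem 4

Consider a feasible pair with $\Delta<\infty$. Let $\mathbb P$ be the law of $(X,U,Y)$, and let $V:=\mathbb E[X|U]$. For $v>0$, define a second law $\mathbb Q_v$ by drawing $Y\sim p_Y$, then $X\sim\mathcal N(Y,v)$, and then $U\sim p_{U|X}$. Let $p_v$ be the density of $X$ under $\mathbb Q_v$. The following lemma is also used in Appendices C and E.

**Lemma 1.** We have
$$\mathbb E[(V-Y)^2]\le\Delta-e^{-2R},\qquad 1-\Delta\le\mathbb E[V^2]\le1-e^{-2R}.$$
Moreover, with $\delta_v:=R+\frac12\log v+\frac{\Delta-v}{2v}$,
$$\phi_{KL}(g\|p_v)\le\delta_v,\qquad\phi_{KL}(\mathbb P\|\mathbb Q_v)\le R_c+\delta_v.$$

*Proof:* The Markov property gives $\Delta=\mathbb E[(X-V)^2]+\mathbb E[(V-Y)^2]$. Shannon's bound gives $1-\mathbb E[V^2]=\mathbb E[(X-V)^2]\ge e^{-2R}$. These imply the first display.

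The divergence between the $(X,Y)$-marginals of $\mathbb P$ and $\mathbb Q_v$ equals $I(X;Y)-R+\delta_v$, which is at most $\delta_v$. Discarding $Y$ can only decrease it. Including $U$ adds $I(U;Y|X)$, and $I(X;Y)+I(U;Y|X)=I(U;Y)\le R+R_c$. ∎

Suppose Theorem 4 fails. Then some feasible pair has $\Delta\le1-\xi^2$ and $\delta:=\frac12\log(\Delta e^{2R})\le2e^{-\ell^2}$. Take $v=\Delta$, so that $\delta_v=\delta$, and drop the subscript $v$.

The densities $p$ and $g$ extend to entire functions. Let
$$\nu(t):=\int|(p-g)(x+it\sqrt\Delta)|\,\mathrm dx.$$
Pinsker's inequality gives $\nu(0)\le2e^{-\ell^2/2}$. The identity $|g_v(x+iy)|=g_v(x)e^{y^2/(2v)}$ gives $\nu(t)\le2e^{t^2/2}$. Hadamard's three-lines theorem, applied to the $L^1$-valued analytic map $w\mapsto(p-g)(\cdot+w)$, then yields
$$\nu(t)\le2e^{-\ell^2/2+\ell|t|},\qquad|t|\le\ell.$$

Let $S:=(Y-V)/\sqrt\Delta$. Under $\mathbb Q$, the variables $Y$ and $V$ are independent given $X$, and
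$$p(x)\left|\mathbb E_{\mathbb Q}[e^{itY/\sqrt\Delta}\mid X=x]\right|=e^{-t^2/2}|p(x+it\sqrt\Delta)|.$$
Therefore, for $|t|\le\ell$,
$$|\mathbb E_{\mathbb Q}[e^{itS}]|\le e^{-t^2/2}\left(e^{\Delta t^2/2}+\nu(t)\right)\le e^{-\xi^2t^2/2}+2e^{-(\ell-|t|)^2/2}.$$

Consider the Fejér kernel
$$F:=\frac1\ell\int_{-\ell}^{\ell}\left(1-\frac{|t|}\ell\right)e^{itS}\,\mathrm dt=\left(\frac{\sin(\ell S/2)}{\ell S/2}\right)^2\in[0,1].$$
Since $\ell\ge2.5e^{R_c}$,
$$\mathbb E_{\mathbb Q}[F]\le\frac{\sqrt{2\pi}}{\xi\ell}+\frac4{\ell^2}\le e^{-R_c}\left(1-\frac{0.4}\ell\right).$$
Under $\mathbb P$, Lemma 1 gives $\mathbb E[1-F]\le\ell^2\mathbb E[S^2]/12\le\ell^2\delta/6$.

Apply (1) with $G=F+\zeta$, where $\zeta:=0.2e^{-R_c}/\ell\ge1/(2\ell^2)$. By concavity, $\log G\ge(1-F)\log\zeta$. Hence
$$R_c+\delta\ge R_c+\frac{0.2}\ell-\frac{\ell^2\delta}6\log(2\ell^2).$$
This forces $0.2/\ell\le2\ell^3e^{-\ell^2}$, which is false because $\ell>4.5$. ∎

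## Appendix C: Proof of Theorem 5

Let $L:=\log(1/R)$, $\lambda:=\log L$, and $p_0:=R/L$. The three quantities in the theorem are listed in nondecreasing order. It suffices to bound the last from above and the first from below by $(1+o(1))\lambda p_0$.

*Upper bound.* Let $p:=\mathbb P\{X>\theta\}$, so that $g(\theta)=p(\theta+O(1/\theta))$. Then
$$1-\overline D_e(R,0)=\frac{g(\theta)^2}{p(1-p)}=p(\theta^2+O(1)),$$
$$2R=2p\log(1/p)+O(p)=p(\theta^2+2\log\theta+O(1)).$$
Thus $\overline D_e(R,0)-e^{-2R}=2p\log\theta+O(p)$. The bound follows from $\theta^2\sim2L$ and $p\sim p_0$.

*Lower bound.* Consider a feasible pair with $\gamma:=\Delta-e^{-2R}\le2\lambda p_0$; for other pairs there is nothing to prove. All estimates below are uniform over such pairs. By Lemma 1,
$$\mathbb E[V^2]\sim2R,\qquad\mathbb E[(V-Y)^2]\le\gamma=o(R),\qquad\mathbb E[Y^2]=O(R).$$

1) *Large values carry the energy of $V$.* Let $t^2:=L/(4\lambda)$, and let $\chi$ denote clipping to $[-t,t]$. Put
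$$\Phi:=\lambda\,(\chi(V)-\mathbb E[\chi(V)])\,\chi(Y),\qquad|\Phi|\le L/2.$$
Under $p_Up_Y$, the variable $\Phi$ has mean zero and second moment $O(\lambda^2R^2)$. Since $e^\Phi\le1+\Phi+\Phi^2e^{L/2}$, the mean of $e^\Phi$ under $p_Up_Y$ is at most $1+o(R)$. By (1),
$$\lambda\operatorname{Cov}(\chi(V),\chi(Y))\le R+o(R).$$
As $\chi$ is 1-Lipschitz,
$$\operatorname{Var}(\chi(V))\le\operatorname{Cov}(\chi(V),\chi(Y))+\sqrt{\gamma\,\mathbb E[V^2]}\le o(R).$$
Also $|\mathbb E[\chi(V)]|\le\mathbb E[V^2]/t$, because $\mathbb E[V]=0$. Hence $\mathbb E[\chi(V)^2]=o(R)$, and the event $A:=\{|V|>t\}$ satisfies $\mathbb E[V^21_A]\sim2R$.

2) *The probability of $A$.* Define $T$ by $\mathbb P\{|X|>T\}=p_0/\lambda$. Then $T^2\sim2L$ and $g(T)\ge Tp_0/(2\lambda)$. By Jensen's inequality,
$$\mathbb E[V^21_A]\le\mathbb E[X^21_A]\le T^2\mathbb P(A)+\mathbb E[X^21_{\{|X|>T\}}]=T^2\mathbb P(A)+o(R).$$
Therefore $\mathbb P(A)\ge(1-o(1))p_0$.

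3) *An event that separates $\mathbb P$ from $\mathbb Q_1$.* Let $B:=\{|Y|>t/2\}$ and $\mathcal E:=A\cap B\cap\{|X|\le T\}$. Since $\mathbb P(A\setminus B)\le4\gamma/t^2=o(p_0)$, we have $\mathbb P(\mathcal E)\ge(1-o(1))p_0$.

By Markov's inequality, $\mathbb P(A)$ and $\mathbb P(B)$ are $O(\lambda p_0)$. Using $g\le1$,
$$\mathbb Q_1(\mathcal E)\le\mathbb P(B)\int_{-T}^T\mathbb P(A\mid X=x)\,\mathrm dx\le\frac{\mathbb P(A)\mathbb P(B)}{g(T)}=O\!\left(\frac{\lambda^3p_0}{\sqrt L}\right).$$
Lemma 1 and the data processing inequality now give
$$\frac\gamma2+R^2\ge\delta_1\ge\phi_{KL}(\mathbb P\|\mathbb Q_1)\ge\mathbb P(\mathcal E)\log\frac{\mathbb P(\mathcal E)}{e\,\mathbb Q_1(\mathcal E)}\ge\left(\tfrac12-o(1)\right)\lambda p_0.$$
Since $R^2=o(\lambda p_0)$, the proof is complete. ∎

## Appendix D: Proof of Theorem 6

For $R$ below some $R_0>0$, the first inequality follows from Theorem 5. For $R\ge R_0$, Theorem 4 bounds $e^{2R}\Gamma(R,0)$ away from zero, while (2) and $D_e\le1$ bound $e^{2R}\Gamma_e(R,0)$ from above.

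For the strict inequality, let $Q$ be a deterministic quantizer attaining $D_e(R,0)$. Call its values of positive probability *codepoints*. There are at least two, and by optimality each is the centroid of its cell.

1) *Extra entropy lowers the distortion linearly.* We construct quantizers $Q_\delta$, along a sequence $\delta\to0$, such that $\mathbb P\{Q_\delta(X)\ne Q(X)\}\to0$ and
$$H(Q_\delta(X))\le R+\delta,\qquad\mathbb E[(X-Q_\delta(X))^2]\le D_e(R,0)-c'\delta\tag{5}$$
for a fixed $c'>0$.

Suppose first that, with positive probability, $Q(X)$ is not a nearest codepoint. Then there are codepoints $y,y'$ and a positive-probability subset of the cell of $y$ on which $(x-y)^2-(x-y')^2$ exceeds a positive constant. Reassign a part of this subset, of small probability $\mu$, to $y'$. The distortion falls by at least a constant times $\mu$, and the entropy changes by $O(\mu)$. This gives (5).

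Otherwise the cells are Voronoi intervals, up to null sets. We claim that the codepoints are bounded above. If not, take a codepoint $y$ with cell $[a,a']$, where $a>0$. The centroid property gives
$$0<y-a<a'-y,\qquad y-a\le1/a.$$
The infimum of the codepoints above $y$ is $2a'-y$. It is itself a codepoint, because almost every point just above $a'$ has a nearest codepoint. Its distance to the left end of its cell is $a'-y>y-a$. Iterating produces cells whose left ends tend to infinity while these distances increase. This contradicts the bound $1/a$.

So let $\bar y$ bound the codepoints from above. For large $\theta$, modify $Q$ to output $\theta$ when $X>\theta$, and let $p:=\mathbb P\{X>\theta\}$. The distortion falls by at least $p(\theta-\bar y)^2$. The entropy rises by at most the binary entropy of $p$, which is $O(p\theta^2)$. This again gives (5).

2) *Noise removes the extra information at sublinear cost.* Let $q$ be the law of $Q_\delta(X)$. Consider the channel that keeps its input with probability $1-\epsilon$ and otherwise outputs a fresh sample from $q$. Pass $Q_\delta(X)$ through it to obtain $U$, and pass $U$ through it to obtain $Y$. Then
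$$I(X;U)=I(U;Y)\le R+\delta-\Big(1-\sum_yq(y)^2\Big)\,\epsilon\log\frac1\epsilon.$$
The factor in parentheses stays bounded away from zero as $\delta\to0$. Thus some $\epsilon=o(\delta)$ makes $(U,Y)$ feasible with $R_c=0$. Its distortion is at most $D_e(R,0)-c'\delta+O(\epsilon)$, which is less than $D_e(R,0)$ for small $\delta$. ∎

## Appendix E: Proof of Theorem 7

Here $c$ and $C$ are positive constants that depend only on $R$ and may change from line to line. They can be chosen uniformly for $R$ in compact subsets of $(0,\infty)$. The integer $m$ is sufficiently large. Put
$$d:=e^{-2R},\qquad r:=1-d,\qquad b:=rs,\qquad\tau:=d/s,\qquad\Lambda:=\frac{1+\tau}{1-\tau}.$$
Then $(d,r,s)=(2\tau^2,\,1-\tau^2,\,2\tau)/(1+\tau^2)$ and $\log\Lambda=\operatorname{artanh}s$. Define
$$\eta_m:=\sqrt m\,\Lambda^{-2m},\qquad R_m:=\frac12\log\frac{2em}{\pi s}.$$
We show that an excess of order $\eta_m$ corresponds to $R+R_c=R_m+O(1/m)$.

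### 1) Hermite estimates

Let $\psi_k:=\mathrm{He}_k\sqrt{g/k!}$ be the Hermite functions, which form an orthonormal basis of $L^2(\mathbb R)$. We use their standard identities [16], including
$$2\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}.$$
We also use Cramér's bound $|\psi_k|\le1$ and the classical envelope estimate [17], which in this normalization gives
$$\psi_k(z)^2\le C\,|4k+2-z^2|^{-1/2}.\tag{6}$$
These two bounds imply
$$\|\psi_k\|_3\le C(k+1)^{-1/12},\qquad\psi_k(z)^2\le\frac{C(1+z^2)}{\sqrt{k+1}}.\tag{7}$$

Let $K(u,z):=\sum_{k<m}\psi_k(u)\psi_k(z)$ and $K(z):=K(z,z)$. Let $z_1<\dots<z_m$ be the zeros of $\psi_m$. They satisfy $z_j^2\le4(m-1)$.

**Lemma 2.** For all $z$,
$$1-\frac{C(1+z^4)}m\le\frac{\pi K(z)}{\sqrt m}\le1+\frac Cm.\tag{8}$$
For all $k\ge2m$,
$$\sum_j\frac{|\psi_k(\sqrt2z_j)|}{K(z_j)}\le Cm^{1/4}.\tag{9}$$

*Proof:* Let $\Omega(z):=m+\frac12-\frac{z^2}4$, so that $\psi_m''=-\Omega\psi_m$. The Christoffel–Darboux formula gives
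$$S:=K+\tfrac12\psi_m^2=\psi_m'^2+\Omega\psi_m^2.$$
Hence $S'=-\frac z2\psi_m^2$. Stirling's formula gives $S(0)=\sqrt m/\pi+O(m^{-1/2})$. Integrating $S'$ and using (7) proves (8).

With $W:=\Omega^{-1/2}$ we have $(WS)'=\frac12W'(\psi_m^2)''$. For $z_j\ge0$, two integrations by parts give
$$(WS)(z_j)-(WS)(0)=\tfrac12W''(0)\psi_m(0)^2+\tfrac12\int_0^{z_j}W'''\psi_m^2\ge0,$$
because $W$ has nonnegative Taylor coefficients. By symmetry, $K(z_j)\ge c\,\Omega(z_j)^{1/2}$ for every $j$.

Since $\Omega(z_j)\ge3/2$, we have $4k+2-2z_j^2\ge\Omega(z_j)$ for $k\ge2m$. By (6), the sum in (9) is then at most $C\sum_j\Omega(z_j)^{-3/4}$. Sturm's comparison theorem gives $z_{j+1}-z_j\ge\pi\Omega(z_j)^{-1/2}$ when $z_j\ge0$. Therefore
$$\sum_j\Omega(z_j)^{-3/4}\le C+C\int_0^{\sqrt{4m+2}}\Omega^{-1/4}\le Cm^{1/4}.\qquad∎$$

The functions $f_k(x):=\tau^{-1/4}\psi_k(x/\sqrt\tau)/\sqrt{g(x)}$ form an orthonormal basis of $L^2(g)$.

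**Lemma 3.** There is $\beta>0$, depending continuously on $R$ and not on $k$, such that
$$(f_k*g_d)(\sqrt b\,z)=\beta\Lambda^{-k/2}\,\frac{\psi_k(\sqrt2z)}{g_{1/s}(z)}.\tag{10}$$
Moreover,
$$f_k(x)^2\le C\Lambda^{k/2}e^{(1-c)x^2/4},\qquad f_k(x)^2\le\frac{C\Lambda^k}{\sqrt{k+1}}.\tag{11}$$

*Proof:* We have
$$\sum_kf_k(x)\frac{t^k}{\sqrt{k!}}=\tau^{-1/4}\exp\left(\frac{tx}{\sqrt\tau}-\frac{t^2}2-\frac{(1-\tau)x^2}{4\tau}\right).$$
Convolving with $g_d$ and evaluating at $\sqrt b\,z$ gives a positive constant times
$$\exp\left(\sqrt{2/\Lambda}\,tz-\frac{t^2}{2\Lambda}-\frac{(1-s)z^2}2\right).$$
Comparing coefficients proves (10).

Mehler's formula reads, for complex $|\theta|<1$,
$$\sum_k\theta^kf_k(x)^2=\frac1{\sqrt{\tau(1-\theta^2)}}\exp\left(\frac{x^2}2\Big(1-\frac{1-\theta}{\tau(1+\theta)}\Big)\right).$$
At $\theta=\Lambda^{-1/2}$ we have $\frac{1-\theta}{1+\theta}=\tanh(\frac14\log\Lambda)>\tau/2$. This proves the first bound in (11), which implies the second when $x^2\le k\log\Lambda$.

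On the circle $\theta=e^{i\omega}/\Lambda$, $|\omega|\le\pi$, we have
$$\operatorname{Re}\frac{1-\theta}{1+\theta}=\frac{1-|\theta|^2}{|1+\theta|^2}\ge\tau+c\omega^2.$$
Cauchy's formula then gives $f_k(x)^2\le C\Lambda^k/(1+|x|)$. This covers $x^2>k\log\Lambda$. ∎

For a finite measure $q$, define
$$p(x):=\int g_d(x-\sqrt b\,z)\,q(\mathrm dz),\qquad\mathcal L(F):=\int\frac F{g_{1/s}}\,\mathrm dq-\int F\,\mathrm dz,$$
and let $\epsilon_k:=\mathcal L(\psi_k(\sqrt2\,\cdot))$. The choice $q=\mathcal N(0,1/s)$ gives $p=g$. Hence (10) yields
$$\int f_k\,(p-g)=\beta\Lambda^{-k/2}\epsilon_k.\tag{12}$$

### 2) The converse estimate

The next lemma adapts the classical bound on the atoms of a measure by its Christoffel function.

**Lemma 4.** Let $U,Y$ be real random variables with $\mathbb E[Y^2]\le4$. Let $p$ be the density of $Y+N$, where $N\sim\mathcal N(0,d)$ is independent of $Y$. If
$$\int(\sqrt p-\sqrt g)^2\le\eta_m\qquad\text{and}\qquad\mathbb E[(U-Y)^2]\le\eta_m,$$
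then $I(U;Y)\ge R_m-C/m$.

*Proof:* Let $q$ be the law of $Z:=Y/\sqrt b$. Write $p-g=(\sqrt p-\sqrt g)^2+2\sqrt g(\sqrt p-\sqrt g)$. By (11) and (12),
$$|\epsilon_k|\le C\Lambda^k(k+1)^{-1/4}\eta_m+C\Lambda^{k/2}\sqrt{\eta_m}.$$
We use $(n-l+1)(l+1)\ge n$ for $0\le l\le n$. It gives
$$|\epsilon_{2m-l}|\le Cm^{1/4}\Lambda^{-l/2},\qquad0\le l\le2m.$$

For $1\le i,j\le m$, the product $\psi_{m-i}\psi_{m-j}$ is $g$ times a polynomial of degree $2m-i-j$. It is therefore a combination of the orthogonal functions $\psi_{2m-l}(\sqrt2\,\cdot)$ with $i+j\le l\le2m$. By Hölder's inequality and (7), the coefficient with index $l$ is at most $Cm^{-1/4}(l+1)^{1/4}$ in absolute value. Hence
$$|\mathcal L(\psi_{m-i}\psi_{m-j})|\le C\Lambda^{-(i+j)/4}.$$
Using (7) again,
$$|\mathcal L(K(u,\cdot)^2)|\le C\Big(\sum_{i=1}^m\Lambda^{-i/4}|\psi_{m-i}(u)|\Big)^2\le\frac{C(1+u^2)}{\sqrt m}.$$

Define
$$G(u,z):=\frac\pi{\sqrt m}\,\frac{K(u,z)^2}{g_{1/s}(z)}+\frac1m.$$
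Since $\int K(u,z)^2\,\mathrm dz=K(u)$, the last estimate and (8) give $\mathbb E[G(u,Z)]\le1+C(1+u^2)/m$. By (1),
$$I(U;Y)\ge\mathbb E[\log G(U/\sqrt b,Z)]-C/m.\tag{13}$$

Let $T:=m^{1/8}$ and $\mathcal E:=\{|Y|\le T,\ |U-Y|\le m^{-2}\}$. The total variation distance between $p$ and $g$ is at most $\sqrt{\eta_m}$, so for $t\ge0$,
$$\mathbb P\{|Y|>t\}\le2\,\mathbb P\{|Y+N|>t\}\le2e^{-t^2/2}+2\sqrt{\eta_m}.$$
It follows that $\mathbb P(\mathcal E^c)\le Cm^{-2}$ and $\mathbb E[Y^41_{\mathcal E}]\le C$. Furthermore,
$$\mathbb E[Y^21_{\{|Y|\le T\}}]+d\ge\mathbb E[\min\{(Y+N)^2,T^2\}]-T^2\,\mathbb P\{|Y|>T\}\ge1-C/m.$$
Thus $\mathbb E[Y^21_{\mathcal E}]\ge r-C/m$.

We have $|\partial_uK(u,z)|\le m^{3/2}$, so $K(U/\sqrt b,Z)\ge K(Z)-C/\sqrt m$ on $\mathcal E$. By (8), on $\mathcal E$,
$$\log G(U/\sqrt b,Z)\ge\log\frac{\sqrt m}\pi+\frac12\log\frac{2\pi}s+\frac{Y^2}{2r}-\frac{C(1+Y^4)}m.$$
Off $\mathcal E$ we have $\log G\ge-\log m$. Substituting both bounds into (13) proves the lemma. ∎

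### 3) The construction

**Lemma 5.** Let $q$ be the probability measure on $z_1,\dots,z_m$ with weights proportional to $g_{1/s}(z_j)/K(z_j)$. Then
$$\int\frac{(p-g)^2}g\le C\eta_m,\qquad\phi_{KL}(g\|p)\le C\eta_m.$$
Every law $q'$ on these points within total variation distance $m^{-2}$ of $q$ satisfies $H(q')\le R_m+C/m$.

*Proof:* First use the unnormalized weights. Gauss–Hermite quadrature states that $\sum_jF(z_j)/K(z_j)=\int F$ whenever $F/g$ is a polynomial of degree less than $2m$. Hence $\epsilon_k=0$ for $k<2m$.

Since $\psi_k$ is an eigenfunction of a suitably scaled Fourier transform, $|\int\psi_k|\le C|\psi_k(0)|\le C$. With (9), this gives $|\epsilon_k|\le Cm^{1/4}$ for $k\ge2m$. By (12),
$$\frac pg-1=\beta\sum_{k\ge2m}\Lambda^{-k/2}\epsilon_kf_k.$$
Parseval's identity gives $\int(p-g)^2/g\le C\eta_m$. The first bound in (11) gives
$$|p(x)/g(x)-1|\le Cm^{1/4}\Lambda^{-m/2}e^{(1-c)x^2/8},$$
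which tends to zero uniformly on $x^2\le4m\log\Lambda$.

By the Cauchy–Schwarz inequality, $\int p$ and $\int x^2p$ are both $1+O(\sqrt{\eta_m})$. After normalization, therefore, the first assertion holds, $p\ge g/2$ on $x^2\le4m\log\Lambda$, and $s\int z^2\,\mathrm dq=1+O(\sqrt{\eta_m})$.

Next write $\phi_{KL}(g\|p)=\int g\,(w-1-\log w)$ with $w=p/g$. Where $w\ge1/2$, the bracket is at most $(w-1)^2$. Elsewhere it is at most $\log(g/p)$, which is at most $C(1+x^2)$ by Jensen's inequality applied to the mixture $p$. The second assertion follows because
$$\int_{x^2>4m\log\Lambda}(1+x^2)g(x)\,\mathrm dx\le C\eta_m.$$

Finally, (8) gives
$$-\log q(z_j)\le\log\frac{\sqrt m}\pi+\frac12\log\frac{2\pi}s+\frac{sz_j^2}2+\frac Cm.$$
Since $z_j^2\le4m$, we have $s\int z^2\,\mathrm dq'\le1+C/m$. Now use $H(q')\le-\sum_jq'(z_j)\log q(z_j)$. ∎

### 4) Completion of the proof

Let $M:=\frac{\pi s}{2e}e^{2(R+R_c)}$. Then
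$$R_m-(R+R_c)=\tfrac12\log(m/M),$$
and $\sqrt M\Lambda^{-2M}$ is a constant multiple of $e^{R_c-\alpha(R)e^{2R_c}}$. Since $\Gamma$ is nonincreasing in $R_c$ and $\Gamma_e\le1$, it suffices to treat large $R_c$. The middle inequality is part of Theorem 2.

*Lower bound.* Let $m:=\lceil M\rceil+C'$, where the integer $C'$ is large enough that $R_m-C/m>R+R_c$, with $C$ as in Lemma 4. Suppose a feasible pair has $\Delta-d\le d\eta_m$. Lemma 1 with $v=d$ gives $\mathbb E[(V-Y)^2]\le\eta_m$, $\mathbb E[Y^2]\le4$, and
$$\int(\sqrt{p_d}-\sqrt g)^2\le\phi_{KL}(g\|p_d)\le\eta_m.$$
Lemma 4 then gives $I(U;Y)\ge I(V;Y)>R+R_c$, a contradiction. Thus $\Gamma(R,R_c)\ge d\eta_m\ge c\sqrt M\Lambda^{-2M}$.

*Upper bound.* Apply Lemma 5 at a design rate $R'\in[R/2,2R]$, and mark the resulting parameters with primes. Let $\mathbb Q$ be the law under which $Y/\sqrt{b'}\sim q$ and $X\sim\mathcal N(Y,d')$. Let $\mathbb P$ have $X\sim g$ and the same conditional law of $Y$ given $X$. Then
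$$\phi_{KL}(\mathbb P\|\mathbb Q)=\phi_{KL}(g\|p)\le C\eta_m'.$$
By Pinsker's inequality and Lemma 5, $H(Y)\le R_m'+C/m$ under $\mathbb P$.

Write $I:=I(X;Y)$ and $\Delta:=\mathbb E[(X-Y)^2]$ under $\mathbb P$. Conditioning the divergence on $Y$ gives
$$I-R'+\frac{\Delta-d'}{2d'}\le C\eta_m'.$$
Together with $\Delta\ge e^{-2I}$ and $1+x\le e^x$, this yields
$$|I-R'|\le C\sqrt{\eta_m'},\qquad\Delta\le e^{-2I}+C\eta_m'.$$

For fixed $m$, the quantity $I$ is continuous in $R'$. Hence some $R'$ gives $I=R$. For this choice $|R'-R|$ is exponentially small in $m$, so $\eta_m'\le2\eta_m$ and $R_m'\le R_m+1/m$.

Take $m:=\lfloor M\rfloor-C'$ with $C'$ large enough that $H(Y)\le R+R_c$. Then $\Gamma_e(R,R_c)\le C\eta_m\le C\sqrt M\Lambda^{-2M}$. ∎

## Appendix F: Proof of Corollary 1

Use the notation of Appendix E, with $\mathsf h$ in place of $R+R_c$, and the same two choices of $m$. Note that $\mathsf{snr}=r/d$.

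For an input $Y$ with $\mathbb E[Y^2]\le r$ and noise $N\sim\mathcal N(0,d)$,
$$R-I(Y;Y+N)\ge\phi_{KL}(p\|g)\ge\int(\sqrt p-\sqrt g)^2.$$
If the left side were at most $\eta_m$, Lemma 4 with $U=Y$ would give $H(Y)>\mathsf h$. This proves the lower bound.

For the upper bound, take $Y/\sqrt{b'}\sim q$ from Lemma 5 at design rate $R'$, with noise $N'\sim\mathcal N(0,d')$. The output power $v$ is $1+O(\sqrt{\eta_m'})$. By continuity, some $R'$ exponentially close to $R$ satisfies $\frac12\log(v/d')=R$, so the signal-to-noise ratio is exactly $\mathsf{snr}$. Then $H(Y)\le R_m+C/m\le\mathsf h$, and
$$R-I(Y;Y+N')=\phi_{KL}(p\|g_v)\le\phi_{KL}(p\|g)\le\int\frac{(p-g)^2}g\le C\eta_m.\qquad∎$$
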